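# Universal Weights Without the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract**—*For any sigmoidal activation function and any n and K, we construct a network with n inputs, two hidden layers and, up to logarithmic factors, nK hidden units, whose hidden weights are fixed once and for all. By a choice of output weights alone, it approximates every continuous function on every d-dimensional subset of the Euclidean unit ball, where d ≥ 1 is measured by covering numbers. The uniform error is at most an absolute constant times the modulus of continuity at a distance of order $K^{-1/d}\log^2K$. Neither the subset nor its dimension has to be known in advance. For integer d ≤ n and Hölder functions, we show that about nK units are also necessary, provided that the units are continuous or the output weights are polynomially bounded.*

**Keywords**—Multilayer perceptrons, Universal weights, Intrinsic dimension, Random features, Modulus of continuity, Number of hidden units, Lower bounds.

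## 1. INTRODUCTION

When the hidden weights of a network are fixed in advance, training the network is a linear problem. Kůrková (1992) used the method of Kolmogorov (1957) to construct such universal weights for networks with two hidden layers and an arbitrary sigmoidal activation function. She asked what determines the number of hidden units, and gave an estimate in terms of the modulus of continuity. Her estimate is exponential in the number $n$ of inputs. If the inputs fill an $n$-dimensional cube, no linear method avoids this.

The usual explanation of why approximation is nevertheless feasible is that the inputs lie near a set of some small dimension $d$. Networks whose size is governed by $d$ are now well understood, but their hidden weights are fitted to the set. Since the set is unknown, this gives up the linear learning problem. It is natural to ask whether a network has to learn where its inputs are, and how many more units it needs if it does not.

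We show that the price of not learning this is, up to logarithms, a single factor $n$. One network with $N$ hidden units and universal weights approximates all Hölder functions of order $\alpha\le1$, on all subsets of the Euclidean unit ball of any dimension $d\ge1$, with uniform error

$$(n/N)^{\alpha/d}$$

up to logarithmic factors and a constant measuring the size of the subset. The activation can be any sigmoidal function, and there are no hidden constants depending on $n$. Conversely, for integer $d\le n$ and $N\ge n$, no system of $N$ continuous functions achieves a better order. This applies in particular to the last hidden layer of a network of any depth with a continuous activation function.

Section 2 fixes the terminology. Section 3 reviews earlier work and states the results, and Section 4 contains the proofs.

## 2. PRELIMINARIES

A function $\sigma:\mathbb R\to[0,1]$ is **sigmoidal** if it tends to $0$ at $-\infty$ and to $1$ at $+\infty$. It need not be continuous or monotone. In a **network with two hidden layers**, each unit of the first layer applies $\sigma$ to an affine function of the input, and each unit of the second layer applies $\sigma$ to an affine function of the outputs of the first layer. If $u_1,\dots,u_N$ are the functions computed by the second layer, an **output** of the network is any function $\sum_j c_ju_j$. The $c_j$ are the **output weights**. All other weights and biases are **hidden weights**, and we regard them as a fixed part of the network.

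Inputs lie in the closed unit ball $B$ of $\mathbb R^n$, and $|x|$ is the Euclidean norm. After scaling, this includes the cube $[0,1]^n$ with the root mean square distance.

The **modulus of continuity** of a bounded function $f:B\to\mathbb R$ is

$$\omega_f(\delta)=\sup\{|f(x)-f(y)|:\ x,y\in B,\ |x-y|\le\delta\}.$$

Since $B$ is convex, $\omega_f(j\delta)\le j\omega_f(\delta)$ for positive integers $j$. For $0<\alpha\le1$, the **Hölder class** $H^\alpha$ consists of the functions $f:B\to[-1,1]$ with $\omega_f(\delta)\le\delta^\alpha$ for all $\delta$.

Let $A\ge1$ and $d\ge1$ be real numbers. A nonempty set $X\subseteq B$ is an **$(A,d)$-set** if, for every $r\in(0,1]$, it can be covered by at most $Ar^{-d}$ closed balls of radius $r$ with centers in $X$. Every compact smooth $d$-dimensional manifold in $B$ is an $(A,d)$-set for some $A$. So is every nonempty subset of $B$ of upper box dimension less than $d$.

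A **curve of length at most $\ell$** is the image of a 1-Lipschitz mapping of $[0,\ell]$ into $B$.

We write $\log$ for the logarithm to base 2. The letter $C$ denotes positive **absolute constants**, which may differ from one occurrence to the next. In particular, they do not depend on $n$, $d$, $A$ or $\sigma$.

## 3. MAIN RESULTS

Kolmogorov (1957) represented every continuous function on the cube by a superposition whose inner functions do not depend on the function represented. Kůrková (1992) carried this universality over to perceptrons. Her network has $nm(m+1)$ units in the first hidden layer and $m^2(m+1)^n$ in the second, where $m$ is determined by the accuracy, the norm and the modulus of continuity. The second layer provides units for every box of several shifted grids, whether or not an input ever falls into that box.

For inputs on a set of dimension $d$, estimates with exponent $d$ in place of $n$ were obtained by Shaham, Cloninger, and Coifman (2018), Nakada and Imaizumi (2020), and Nagler and Langer (2026), among others. Karnik, Wang, and Iwen (2022) reduced the dimension by linear embeddings. In these results the hidden weights may depend on the set or on the function. Kernel methods also adapt to $d$ (Hamm & Steinwart, 2021), but their basis functions are centered at the data.

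For random hidden weights, the uniform estimate of Salanevich and Schavemaker (2023) is exponential in the dimension. Needell, Nelson, Saab, Salanevich, and Schavemaker (2020) obtained mean square estimates on a manifold, using an atlas of it. Dirksen, Genzel, Jacques, and Stollenwerk (2022) proved that two random layers make a given pair of separated sets linearly separable with high probability, with widths controlled by covering numbers.

In our first theorem, one network serves all sets, all dimensions and all functions.

**THEOREM 1.** *Let $n\ge1$ and $K\ge2$ be integers and let $\sigma$ be sigmoidal. There is a network with two hidden layers, activation function $\sigma$ and at most*

$$C\,nK\,(\log K)^8\log(nK)$$

*hidden units, whose hidden weights depend only on $n$, $K$ and $\sigma$, with the following property. Let $A\ge1$, $d\ge1$ and $r=(A/K)^{1/d}$. For every $(A,d)$-set $X$ and every bounded $f:B\to\mathbb R$, some output $g$ satisfies*

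$$|f(x)-g(x)|\le C\,\omega_f(r\log^2K)\left(1+\frac{\operatorname{dist}(x,X)}{r}\right)\qquad\text{for all }x\in B.$$

*Apart from the weight of one constant unit, the output weights of $g$ have absolute value at most $C\omega_f(r\log^2K)/n$.*

The inputs need not lie exactly on $X$. Perturbations of size $r$, in any of the $n$ directions, change only the constant in the estimate. The bound on the output weights shows that the approximation does not rely on cancellation between large terms.

We derive Theorem 1 from a statement about curves. A set of dimension $d$ lies close to a sufficiently long curve, and length is the only property of the curve that the construction uses.

**THEOREM 2.** *Let $n\ge1$, let $\sigma$ be sigmoidal, let $0<\delta\le1/2$ and $\ell\ge1$, and put $L=\log(\ell/\delta)$. There is a network with activation function $\sigma$, at most $CnL^2/\delta$ units in the first hidden layer and at most $Cn(\ell/\delta)L^7\log(n\ell/\delta)$ in the second, with the following property. For every curve $\Gamma$ of length at most $\ell$ and every bounded $f:B\to\mathbb R$, some output $g$ satisfies*

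$$|f(x)-g(x)|\le C\,\omega_f(\delta)\left(1+\frac{L^2\operatorname{dist}(x,\Gamma)}{\delta}\right)\qquad\text{for all }x\in B.$$

*Apart from the weight of one constant unit, the output weights of $g$ have absolute value at most $C\omega_f(\delta)/n$.*

If $X$ is known, a partition of unity with at most $K$ continuous functions gives error $C\omega_f(r)$ on $X$, whatever the value of $n$. The next theorem shows that the additional factor $n$ in Theorem 1 is forced by universality.

**THEOREM 3.** *Let $d\le n$ and $K$ be positive integers, let $0<\alpha\le1$, and put $\epsilon=K^{-\alpha/d}/128$. Let $u_1,\dots,u_N$ be functions from $B$ to $[0,1]$. Suppose that for every $(3^d,d)$-set $X$ and every $f\in H^\alpha$ there are numbers $c_j$ with $|f-\sum_jc_ju_j|\le\epsilon$ on $X$.*

*(a) If the $u_j$ are continuous, then $N\ge(n+1)K$.*

*(b) If the $c_j$ can always be chosen with $\sum_j|c_j|\le W$, then $N\ge nK/\log(1+KW/\epsilon)$.*

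Part (a) is a quantitative form of the obstruction to $k$-regular embeddings found by Boltyanskii, Ryshkov, and Shashkin (1960). That theory concerns interpolation on finite sets; see Buczyński, Januszkiewicz, Jelisiejew, and Michałek (2019). Together, the upper and lower bounds determine the joint dependence on the accuracy and the number of inputs.

**COROLLARY.** *Let $\sigma$ be continuous and sigmoidal, let $0<\alpha\le1$, and let $1\le d\le n\le N$ be integers with $N\ge2$. For a network with two hidden layers, consider the error of best uniform approximation on $X$ by its outputs, in the worst case over $f\in H^\alpha$ and $(3^d,d)$-sets $X$. The infimum $E$ of this error over networks with at most $N$ hidden units satisfies*

$$\frac1{256}\left(\frac nN\right)^{\alpha/d}\le E\le C\left(\frac nN\right)^{\alpha/d}\log^{11}N.$$

Theorem 1 also has a consequence for learning. Suppose that $\sigma$ is Borel measurable and that we have $T\ge2n$ independent samples, with inputs distributed according to a measure $\mu$ on an $(A,d)$-set, responses in $[-1,1]$, and regression function $f\in H^\alpha$. By Theorem 11.3 of Györfi, Kohler, Krzyżak, and Walk (2002), the least squares fit from an $N$-dimensional space $V$, truncated to $[-1,1]$, has expected squared $L^2(\mu)$ error at most

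$$CN(1+\log T)/T+8\inf_{g\in V}\|f-g\|^2_{L^2(\mu)}.$$

Take $K$ of order $(T/n)^{d/(2\alpha+d)}$ in Theorem 1. Linear regression on the fixed hidden layer then has squared error at most $(n/T)^{2\alpha/(2\alpha+d)}$, up to logarithms and a factor depending on $A$. The exponent of $T$ is the optimal one for $d$ variables (Stone, 1982).

We have not optimized the logarithmic factors, and we do not know how many are necessary. The size of the hidden weights depends on how quickly $\sigma$ approaches its limits. The Euclidean metric is used in an essential way, and we do not claim linear dependence on $n$ when distances are measured in the maximum norm.

Several tools of the proof are borrowed. Shifted grids, additive coding of their cells and iteration on the residual come from Kolmogorov (1957) and Kůrková (1992). Hashing of grid cells goes back to Albus (1975), and random grids were used as features by Rahimi and Recht (2007). Nested random partitions are standard in work on transportation distances (Charikar, 2002; Indyk & Thaper, 2003), where Indyk and Price (2011) combined them with hashing. Lemma 2 adapts the random approximation of zonoids (Bourgain, Lindenstrauss, & Milman, 1989; Talagrand, 1990).

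## 4. MATHEMATICAL PROOFS

The first lemma supplies the directions used by the first hidden layer.

**LEMMA 1.** *There is an absolute constant $\gamma\in(0,1)$ such that, for every $n$, there are $a_1,\dots,a_{2n}\in\mathbb R^n$ with the following properties for all $x,y\in B$. The mean of $|a_i\cdot(x-y)|$ over $i$ is at most $|x-y|$, and a fraction at least $\gamma$ of the indices $i$ satisfy*

$$|a_i\cdot x|\le1,\qquad|a_i\cdot y|\le1,\qquad|a_i\cdot(x-y)|\ge\gamma|x-y|.\tag{1}$$

*Proof.* By the theorem of Kashin (1977), there is an absolute constant $c\in(0,1]$ such that $\mathbb R^{2n}$ has an $n$-dimensional subspace on which the mean absolute value of the coordinates is at least $c$ times their root mean square. Hence there are $b_1,\dots,b_{2n}\in\mathbb R^n$ such that, for every $w$, the mean of $(b_i\cdot w)^2$ equals $|w|^2$ and the mean of $|b_i\cdot w|$ is at least $c|w|$.

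By the Cauchy–Schwarz inequality, $|b_i\cdot w|\ge c|w|/2$ for a fraction at least $c^2/4$ of the indices. By Chebyshev's inequality, for $x\in B$ we have $|b_i\cdot x|>4/c$ for a fraction at most $c^2/16$. Take $a_i=cb_i/4$ and $\gamma=c^2/8$. ∎

The next lemma is the source of universality. A single random sample of units can replace all bounded mixtures of such units at once, because the coefficients may be chosen after the sample is drawn.

**LEMMA 2.** *Let $D$ be a nonempty finite set of linear functionals on a finite-dimensional real vector space, and put $[w]=\max_{\lambda\in D}|\lambda(w)|$. Let $v$ be a random vector with finitely many values such that $|\lambda(v)|\le1$ and $\mathbb E\lambda(v)^2\le\kappa$ for all $\lambda\in D$. Let $v^1,\dots,v^N$ be independent copies of $v$, and suppose that $N\kappa\ge H\ge\ln(2|D|)$.*

*Then there is $\Delta=\Delta(v^1,\dots,v^N)\ge0$, with $\mathbb E\Delta\le8\sqrt{N\kappa H}$, such that every outcome of the sample has the following property. For every random variable $c$ on the probability space of $v$ with $|c|\le1$, there are numbers $c_j\in[-1,1]$ with*

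$$\Big[N\,\mathbb E(cv)-\sum_{j=1}^Nc_jv^j\Big]\le\Delta.$$

*Proof.* Let $D^*$ be the convex hull of $D\cup(-D)$, and put

$$\Delta=\max_{\lambda\in D^*}\Big(N\,\mathbb E|\lambda(v)|-\sum_j|\lambda(v^j)|\Big).$$

This is nonnegative because $0\in D^*$. By the minimax theorem,

$$\min_{|c_j|\le1}\ \max_{\lambda\in D^*}\lambda\Big(N\mathbb E(cv)-\sum_jc_jv^j\Big)=\max_{\lambda\in D^*}\Big(N\mathbb E\big(c\lambda(v)\big)-\sum_j|\lambda(v^j)|\Big)\le\Delta.$$

Let $\eta_j$ be independent random signs. The contraction principle (Ledoux & Talagrand, 1991, Theorem 4.12) gives

$$\mathbb E\sup_t\Big|\sum_j\eta_j|t_j|\Big|\le2\,\mathbb E\sup_t\Big|\sum_j\eta_jt_j\Big|$$

when $t$ ranges over a bounded subset of $\mathbb R^N$. Symmetrization followed by this inequality yields

$$\mathbb E\Delta\le2\,\mathbb E\max_{\lambda\in D^*}\Big|\sum_j\eta_j|\lambda(v^j)|\Big|\le4\,\mathbb E\max_{\lambda\in D}\Big|\sum_j\eta_j\lambda(v^j)\Big|.$$

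For $0<t\le1$ and $\lambda\in D$ we have $\mathbb E\cosh(t\lambda(v))\le1+t^2\kappa$. By Jensen's inequality, the last expected maximum is therefore at most $(H+N\kappa t^2)/t$. Take $t=\sqrt{H/(N\kappa)}$. ∎

The plan for Theorem 2 is as follows. We choose a few of the directions $a_i$ at random and lay a shifted grid over them. A pair of units in the second layer responds to a sparse random collection of cells. A curve visits few cells, so the pair usually responds to at most one of them. Hence a bounded mixture of such pairs can prescribe values on the visited cells, whatever the curve is.

Lemma 2 replaces the mixture by a fixed finite network. We measure the sampling error in the same seminorm as $f$, so that the same network can then correct its own error. Finally, we show that only a few units at a time are affected by the part of $\sigma$ between its two limits.

We now fix $n,\delta,\ell,L$ as in Theorem 2. For bounded $f:B\to\mathbb R$ put

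$$[f]=\sup_{x,y\in B}\frac{|f(x)-f(y)|}{1+|x-y|/\delta}.$$

Then $[f]\le\omega_f(\delta)$. Let $S=\lceil\log(1/\delta)\rceil$ and $h_s=2^s\delta$, so that $1\le h_S<2$ and $2\le S+1\le3L$. Put

$$k=\lceil C_1L\rceil,\qquad q=k(S+1),\qquad\tau=\delta/q.$$

Since $\ell/\tau=q2^L\le3kL2^L$, we can fix the absolute constant $C_1$ so that

$$(2\ell/\tau)^2(1-\gamma)^k\le1/4.\tag{2}$$

Let $J=\lceil1/\tau\rceil$. Let $z_i(x)$ be the integer in $[-J,J]$ nearest to $a_i\cdot x/\tau$, with ties resolved upward. The vector $z(x)=(z_1(x),\dots,z_{2n}(x))$ is determined by the membership of $x$ in $4nJ$ half-spaces of $\mathbb R^n$. The usual bound for hyperplane arrangements shows that $Z=z(B)$ has at most $(4nJ+1)^n$ elements. We always have

$$\tau|z_i(x)-z_i(y)|\le|a_i\cdot(x-y)|+\tau,$$

and $\tau|z_i(x)-z_i(y)|\ge\gamma|x-y|-\tau$ whenever (1) holds.

A **random grid** $\pi$ consists of indices $i_1,\dots,i_k$ uniform on $\{1,\dots,2n\}$ and shifts $e_1,\dots,e_k$ uniform on $\{0,\dots,q2^S-1\}$, all independent. For $0\le s\le S$, the **cell of level $s$** of a point $x$ is the integer vector

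$$Q_s(x)=\left(\left\lfloor\frac{z_{i_p}(x)+e_p}{q2^s}\right\rfloor\right)_{p=1}^k.$$

The cells are nested: $Q_s(x)$ determines $Q_{s+1}(x)$. Each $e_p$ is uniform modulo $q2^s$, and $q2^s\tau=h_s$. Lemma 1 therefore gives

$$\mathbb P\{Q_s(x)\ne Q_s(y)\}\le k(|x-y|+\tau)/h_s.\tag{3}$$

Put $P_s=\lceil48q\ell/h_s\rceil\le49q\ell/h_s$ and $\rho_s=1/(kP_s)$. A **detector of level $s$** consists of a random grid, tables $\psi_1,\dots,\psi_k$ indexed by the integers with entries uniform on $\{1,\dots,P_s\}$, and a number $b$ uniform on $\{1,\dots,kP_s\}$. All these choices are independent. The detector **selects** a cell $(j_1,\dots,j_k)$ if $\sum_p\psi_p(j_p)=b$. Its response $v_s(x)$ is $1$ if $Q_s(x)$ is selected, and $0$ otherwise.

Given $\pi$, each cell is selected with probability $\rho_s$. The sums belonging to two different cells agree with probability at most $1/P_s$, so both cells are selected with probability at most $\rho_s/P_s$. By (3),

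$$\mathbb P\{v_s(x)\ne v_s(y)\}\le2\rho_sk(|x-y|+\tau)/h_s.\tag{4}$$

**LEMMA 3.** *Put $C_2=12/\gamma$. Let $\Gamma$ be a curve of length at most $\ell$ and let $f:B\to\mathbb R$ be bounded. There are a constant $c$ and functions $c_s$ of the detector of level $s$, with $|c_s|\le C_22^s[f]$, such that*

$$F(x)=c+\sum_{s=0}^S\rho_s^{-1}\,\mathbb E\big(c_sv_s(x)\big)$$

*satisfies $|f(x)-F(x)|\le C[f](1+\operatorname{dist}(x,\Gamma)/\tau)$ on $B$.*

*Proof.* Choose points $y_0,\dots,y_M$ along $\Gamma$, with $M=\lceil\ell/\tau\rceil$, so that consecutive points are at most $\tau$ apart and every point of $\Gamma$ is within $\tau$ of one of them. Let $Y$ be the set of these points, and note that $M+1\le2\ell/\tau$. Call a cell **occupied** if it is the cell of a point of $Y$. Call $\pi$ **good** if, for every $s$:

(i) at most $P_s/2$ cells of level $s$ are occupied;

(ii) points of $Y$ with the same cell of level $s$ are at most $h_s/\gamma$ apart.

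Apply (3) to consecutive points. The expected number of occupied cells of level $s$ is at most $1+2Mk\tau/h_s\le6k\ell/h_s$. Since $P_s/2\ge4(S+1)\cdot6k\ell/h_s$, Markov's inequality shows that (i) holds for all $s$ with probability at least $3/4$.

By (2), with probability at least $3/4$ every pair $y,y'\in Y$ satisfies (1) for one of the indices $i_p$. If such a pair has the same cell of level $s$, then

$$\gamma|y-y'|-\tau\le\tau|z_{i_p}(y)-z_{i_p}(y')|\le h_s-\tau,$$

which gives (ii). Thus $\beta=\mathbb P\{\pi\text{ is good}\}\ge1/2$.

Fix a good $\pi$. For $y\in Y$ and $s\le S$, let $r_s(y)$ be the first point of the sequence $y_0,\dots,y_M$ with cell $Q_s(y)$, and let $r_{S+1}(y)=y_0$. Because the cells are nested,

$$G_s(Q)=f(r_s(y))-f(r_{s+1}(y))$$

depends only on $Q=Q_s(y)$. The two points in this formula are at most $2h_s/\gamma$ apart. For $s<S$ this follows from (ii), and for $s=S$ it holds because $B$ has diameter 2. Hence $|G_s(Q)|\le3\cdot2^s[f]/\gamma$.

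For an occupied cell $Q$ of level $s$, let $\beta_Q$ be the probability that no other occupied cell is selected, given $\pi$ and given that $Q$ is selected. By (i), $\beta_Q\ge1/2$. If $\pi$ is good and exactly one occupied cell $Q$ is selected, put

$$c_s=\frac{G_s(Q)}{\beta\beta_Q}.$$

In all other cases put $c_s=0$. Then $|c_s|\le C_22^s[f]$, and for good $\pi$ and $y\in Y$,

$$\mathbb E\big(c_sv_s(y)\mid\pi\big)=\rho_s\,G_s(Q_s(y))/\beta.$$

With $c=f(y_0)$, the sum over $s$ telescopes to

$$F(y)=\mathbb E\big(f(r_0(y))\mid\pi\text{ is good}\big).$$

By (ii), $|F(y)-f(y)|\le(1+1/\gamma)[f]$ on $Y$.

For $x\in B$ choose $y\in Y$ with $|x-y|\le\operatorname{dist}(x,\Gamma)+\tau$. By (4),

$$|F(x)-F(y)|\le\sum_{s=0}^SC_22^s[f]\,\frac{2k(|x-y|+\tau)}{h_s}=2C_2[f]\,\frac{|x-y|+\tau}{\tau}.$$

Also $|f(x)-f(y)|\le[f](1+|x-y|/\tau)$. Adding the three estimates proves the lemma. ∎

*Proof of Theorem 2.* Let $\Theta$ be the grid of mesh $1/(kP_0)$ in $[0,1]^{2n}$. Put

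$$H=\ln(4|Z|^2|\Theta|)\le Cn\log(n\ell/\delta),\qquad m=\lceil C_3(S+1)^2kH\rceil,$$

where $C_3=(96C_2)^2$. For each $s$ draw $N_s=m2^s/\rho_s$ detectors of level $s$, all independently. Their total number is

$$N^*=\sum_{s=0}^Sm2^skP_s\le49mq^2\ell/\delta\le Cn(\ell/\delta)L^7\log(n\ell/\delta).$$

*Step 1: choice of the sample.* We need two properties of the sample, neither of which involves $\Gamma$ or $f$.

For $z,z'\in Z$, let $t(z,z')$ be the infimum of $|x-y|$ over $x,y\in B$ with $z(x)=z$ and $z(y)=z'$. Identify functions on $Z$ with functions on $B$ that depend only on $z(x)$. On these functions, $[\,\cdot\,]$ is the seminorm of Lemma 2 for the functionals

$$\lambda(w)=\frac{w(z)-w(z')}{1+t(z,z')/\delta},\qquad z,z'\in Z.$$

We have $|\lambda(v_s)|\le1$. By (4) and $\tau\le\delta$, we also have $\mathbb E\lambda(v_s)^2\le\kappa_s$, where $\kappa_s=2k\rho_s2^{-s}$. Since $N_s\kappa_s=2km\ge H$, Lemma 2 applies at every level. It gives variables $\Delta_s$ with

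$$\mathbb E\sum_s\Delta_s\le8(S+1)\sqrt{2kmH}\le\frac{12m}{\sqrt{C_3}}=\frac m{8C_2}.$$

Thus, with probability at least $3/4$,

$$\sum_s\Delta_s\le\frac m{2C_2}.\tag{5}$$

For the second property, consider a detector of level $s$ and write $\Psi_p(j)=\psi_p(\lfloor(j+e_p)/(q2^s)\rfloor)$. For $z\in Z$ and $\theta\in[0,1]^{2n}$ put

$$U(z)=\sum_{p=1}^k\Psi_p(z_{i_p}),\qquad U(z,\theta)=\sum_{p=1}^k\big((1-\theta_{i_p})\Psi_p(z_{i_p}-1)+\theta_{i_p}\Psi_p(z_{i_p})\big).$$

Call the detector **critical** for $(z,\theta)$ if both of the following hold:

(A) $q2^s$ divides $z_{i_p}+e_p$ for some $p$;

(B) $U(z)=b$ or $|U(z,\theta)-b|\le2$.

Condition (A) has probability at most $k/(q2^s)$. Given the grid and the tables, at most six values of $b$ satisfy (B). For fixed $(z,\theta)$, the number of critical detectors is therefore a sum of independent indicators with mean at most

$$\sum_sN_s\cdot\frac{6\rho_sk}{q2^s}=6m.$$

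By the exponential Markov inequality, it exceeds $18m$ with probability at most $\exp(6(e-1)m-18m)\le\exp(-H)$. Hence, with probability at least $3/4$,

$$\text{at most }18m\text{ detectors are critical for each }(z,\theta)\in Z\times\Theta.\tag{6}$$

Fix a sample satisfying (5) and (6), and denote its responses by $v^1,\dots,v^{N^*}$.

*Step 2: iteration.* Let $\Gamma$ and $f$ be given, and take $F$ from Lemma 3. If $[f]=0$, then $F$ is constant. Otherwise we write

$$\rho_s^{-1}\mathbb E(c_sv_s)=\frac{C_2[f]}m\,N_s\,\mathbb E\left(\frac{c_s}{C_22^s[f]}\,v_s\right)$$

and apply Lemma 2 at each level. In either case, (5) provides a function $g_0$, equal to a constant plus a linear combination of the $v^j$ with coefficients at most $C_2[f]/m$ in absolute value, such that $[F-g_0]\le[f]/2$. Choose the constant so that $F-g_0$ vanishes at the origin.

Put $f_0=f$, $F_0=F$ and $f_1=F_0-g_0$. Since $f_1$ is a bounded function on $B$, we can repeat the construction with $f_1$, keeping the same curve and the same sample. We obtain $F_i$, $g_i$ and $f_{i+1}=F_i-g_i$ with $[f_i]\le2^{-i}[f]$, and

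$$f-\sum_{i<t}g_i=\sum_{i<t}(f_i-F_i)+f_t.$$

For $t\ge1$ we have $f_t(0)=0$, so $|f_t|\le2^{-t}(1+1/\delta)[f]$ on $B$. Taking $t$ large and applying Lemma 3 to each $f_i-F_i$, we find $g^*=w_0+\sum_jw_jv^j$ such that

$$|f(x)-g^*(x)|\le C[f]\left(1+\frac{\operatorname{dist}(x,\Gamma)}\tau\right),\qquad|w_j|\le\frac{2C_2[f]}m\quad(j\ge1).\tag{7}$$

*Step 3: the network.* For a large number $\Lambda$, let the first hidden layer consist of the units

$$\phi_{ij}(x)=\sigma\big(\Lambda(a_i\cdot x/\tau-j)\big),\qquad1\le i\le2n,\quad-J\le j\le J.$$

There are at most $CnL^2/\delta$ of them. For each detector form the affine combination

$$\widetilde U(x)=\sum_{p=1}^k\Big(\Psi_p(-J-1)+\sum_{j=-J}^J\big(\Psi_p(j)-\Psi_p(j-1)\big)\phi_{i_pj}(x)\Big),$$

and place in the second layer the two units that occur in

$$\widetilde v(x)=\sigma\big(\Lambda(\widetilde U(x)-b+\tfrac12)\big)-\sigma\big(\Lambda(\widetilde U(x)-b-\tfrac12)\big).$$

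Add one constant unit with value $\sigma(\Lambda)\ge1/2$.

Given $x$, put $z=z(x)$ and $\theta_i=\phi_{iz_i}(x)\in[0,1]$. For $j\ne z_i$, the number $a_i\cdot x/\tau-j$ has absolute value at least $1/2$, and it is positive exactly when $j<z_i$. It follows that $\widetilde U(x)-U(z,\theta)\to0$ as $\Lambda\to\infty$, uniformly in $x$. Here $\theta$ depends on $x$ and $\Lambda$.

Let $\theta'$ be a point of $\Theta$ nearest to $\theta$. Since $P_s\le P_0$, we have $|U(z,\theta)-U(z,\theta')|\le1$. Consider a detector that is not critical for $(z,\theta')$. If (A) fails, then $U(z,\theta)$ is the integer $U(z)$. If (B) fails, then $v(x)=0$ and $|U(z,\theta)-b|>1$.

Take $\Lambda$ so large that $|\widetilde U(x)-U(z,\theta)|\le1/4$ for all $x$ and all detectors. In both cases above, the two arguments of $\sigma$ in $\widetilde v(x)$ then have absolute value at least $\Lambda/4$, and they have opposite signs exactly when $v(x)=1$. We can therefore fix $\Lambda$, independently of $x$, $\Gamma$ and $f$, so that $|\widetilde v(x)-v(x)|\le1/N^*$ for every detector that is not critical for $(z,\theta')$. For the critical ones, $|\widetilde v(x)-v(x)|\le2$.

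The function $g=w_0+\sum_jw_j\widetilde v^j$ is an output of the network. By (6) and (7),

$$|g(x)-g^*(x)|\le\frac{2C_2[f]}m(36m+1)\le C[f].$$

Since $[f]\le\omega_f(\delta)$, $1/\tau\le CL^2/\delta$ and $m\ge n$, the theorem follows from (7). ∎

*Proof of Theorem 1.* Put $L=\log K$. For each power of two $\delta$ in $[1/K,1/2]$, take the network of Theorem 2 with $\ell=K\delta$, and place these networks side by side. There are at most $L$ of them, which gives the stated number of units.

Let $X$ and $f$ be given. Choose powers of two $r'\in[r,2r)$ and $\delta\in[8L^2r',16L^2r')$. Then $\omega_f(\delta)\le32\,\omega_f(rL^2)$. If $\delta\ge1$, the constant output $f(0)$ has error at most $\omega_f(\delta)$, and we are done.

Suppose that $\delta\le1/2$. As $r\ge1/K$, we have $\delta\ge1/K$ and $r'=2^{-t}$ with $0\le t\le L$. For $j=0,\dots,t$, choose $X_j\subseteq X$ with at most $A2^{jd}$ points such that every point of $X$ is within $2^{-j}$ of $X_j$. Join each point of $X_0$ to the origin, and for $j\ge1$ join each point of $X_j$ to a nearest point of $X_{j-1}$. The segments form a connected graph in $B$. Since $d\ge1$ and $A2^{td}\le K$, their total length is at most

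$$\sum_{j=0}^t2A\,2^{j(d-1)}\le2(t+1)Kr'.$$

Traversing each segment twice gives a curve $\Gamma$ of length at most $8LKr'\le K\delta$ that contains $X_t$. Thus $\operatorname{dist}(x,\Gamma)\le\operatorname{dist}(x,X)+r'$, and

$$\frac{L^2\operatorname{dist}(x,\Gamma)}\delta\le1+\frac{\operatorname{dist}(x,X)}r.$$

Apply Theorem 2 to the network belonging to $\delta$, and set the output weights of the other networks to zero. ∎

*Proof of Theorem 3.* Put $R=K^{-1/d}/8$. By comparison of volumes, the ball of radius $1/2$ in a $d$-dimensional subspace contains points $w_1,\dots,w_K$ at mutual distances at least $4R$. Let $B_i\subseteq B$ be the closed $n$-dimensional ball with center $w_i$ and radius $R$. Call a nonempty subset of $\bigcup_iB_i$ **admissible** if it has at most two points in each $B_i$ and its points are at least $R/2$ apart.

Every admissible set $X$ is a $(3^d,d)$-set. For $r\le4R$ we have $|X|\le2K\le r^{-d}$. For $4R<r\le1$, take a maximal subset of $X$ with mutual distances greater than $r$. The balls of radius $r$ around its points cover $X$. The corresponding centers $w_i$ are more than $r/2$ apart, so there are at most $(1+2/r)^d\le(3/r)^d$ of them.

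Let $\nu$ be a nonzero signed measure with admissible support $X$, and put

$$f(x)=2\epsilon\sum_{y\in X}\operatorname{sign}\nu(\{y\})\,\big(1-4|x-y|/R\big)_+.$$

The supports of the summands have disjoint interiors. Hence $\omega_f(t)\le4\epsilon\min(1,2t/R)\le t^\alpha$, and $f\in H^\alpha$. By hypothesis there is $g=\sum_jc_ju_j$ within $\epsilon$ of $f$ on $X$. It satisfies

$$\int g\,d\nu\ge\epsilon\sum_{y\in X}|\nu(\{y\})|>0.\tag{8}$$

(a) Write $\delta_x$ for the unit mass at $x$. For $(y,t)\in\mathbb R^n\times\mathbb R$ different from zero, put $y^*=Ry/\max(|y|,|t|)$ and

$$\nu_i(y,t)=(|y|+t)_+\,\delta_{w_i+y^*}-(|y|-t)_+\,\delta_{w_i-y^*}.$$

Put $\nu_i(0,0)=0$. The mapping $\nu_i$ is odd, and $\int u_j\,d\nu_i(y,t)$ is continuous in $(y,t)$. For $(y,t)\ne0$ the measure is nonzero, and its support is either one point of $B_i$ or two points of $B_i$ at distance $2R$.

Thus $\nu=\sum_i\nu_i(y_i,t_i)$ is nonzero and has admissible support at every point of the unit sphere of $\mathbb R^{(n+1)K}$. The integrals $\int u_j\,d\nu$ define a continuous odd mapping of this sphere into $\mathbb R^N$. By (8) it has no zero. The Borsuk–Ulam theorem gives $N\ge(n+1)K$.

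(b) By comparison of volumes, each $B_i$ contains $2^n$ points at mutual distances at least $R/2$. There are $2^{nK}$ ways to choose one such point $x_i$ in each ball. To each choice assign the vector

$$\Big(\sum_{i=1}^Ku_j(x_i)\Big)_{j=1}^N\in[0,K]^N.$$

For two different choices, $\nu=\sum_i(\delta_{x_i}-\delta_{x_i'})$ is nonzero, has admissible support, and has atoms of mass $\pm1$. By (8), $|\int u_j\,d\nu|\ge\epsilon/W$ for some $j$. The assigned vectors are therefore at least $\epsilon/W$ apart in the maximum norm, and $2^{nK}\le(1+KW/\epsilon)^N$. ∎

*Proof of the Corollary.* For the lower bound, apply Theorem 3(a) with $K=\lfloor N/(n+1)\rfloor+1\le2N/n$. For the upper bound, let $K$ be the integer part of $N/(Cn\log^9N)$, where $C\ge1$ is the constant in the unit count of Theorem 1. If $K\ge2$, that theorem gives a network with at most $N$ hidden units and error at most a constant times $(3K^{-1/d}\log^2N)^\alpha$, which implies the claim. If $K<2$, the claimed bound exceeds 1 for a suitable absolute constant, and the zero output suffices. ∎

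## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $n$ | number of inputs |
| $B$ | closed Euclidean unit ball of $\mathbb R^n$ |
| $(A,d)$-set | set covered by $Ar^{-d}$ balls of radius $r$, for every $r\le1$ |
| $\sigma$ | sigmoidal activation function |
| $\omega_f$ | modulus of continuity of $f$ |
| $H^\alpha$ | Hölder class of order $\alpha$ |
| $\Gamma$, $\ell$ | a curve and a bound on its length |
| $[f]$ | seminorm measuring the variation of $f$ at distances $\delta$ and above |
| $Q_s(x)$ | cell of level $s$ of the point $x$ |
| $v_s$ | response of a detector of level $s$ |
| $\rho_s$ | probability that a detector of level $s$ selects a given cell |
| $t_+$ | $\max(t,0)$ |
| $C$ | absolute constant |
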